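# How Deep Is the Median of Hyperplanes? A Dimension-Free Centerpoint Theorem for Linear Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— A vector $y$ of $m$ linear measurements, taken with a known matrix $A$, defines $m$ hyperplanes in the state space $\mathbb R^n$. The depth of an estimate is the least number of these hyperplanes cut by a ray leaving it. We ask what depth can be guaranteed, for a given $A$, when $y$ is arbitrary. The known guarantee is about $m/(n+1)$. We show that the $\ell^1$ estimator guarantees a depth exactly equal to its breakdown point. We then prove that if the rows of $A$ have evenly spread directions, the best possible guarantee is asymptotically $m/3$ in every dimension $n\ge2$, and that no matrix allows more. For Gaussian matrices with polynomially many rows, we give a polynomial-time algorithm that reaches any fixed fraction below $1/3$.**

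## I. Introduction

Suppose that a state $x_0\in\mathbb R^n$ is observed through $m>n$ measurements
$$y=Ax_0+z+e, \tag{1}$$
where $z$ is noise and $e$ contains gross errors. Each row $a_i^T$ of $A$ gives a hyperplane $H_i=\{x: a_i^Tx=y_i\}$. Sharon, Wright and Ma [1] regard the Minimum Sum of Distances (MSoD) estimate
$$\hat x\in\arg\min_x\|y-Ax\|_1 \tag{2}$$
as a median of these hyperplanes. They prove that it is stable whenever the number of gross errors is below a breakdown point $T^*(A)$, and they show how to compute this number. Earlier studies of the breakdown point include [2], [3].

The scalar median has a more basic property, which involves no model at all: whatever the data are, half of them lie on each side of it. For hyperplanes, the corresponding property is that every ray leaving the estimate cuts many of them. This raises two questions. For a given $A$, how many hyperplanes are guaranteed to lie on every side of the MSoD estimate? How many could be guaranteed by any estimator?

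Up to a convention about parallel hyperplanes, this count is the *regression depth* of Rousseeuw and Hubert [4], [5]. They showed that depth $m/3$ is always attainable in the plane. Amenta, Bern, Eppstein and Teng [6] and Mizera [7] proved that depth $m/(n+1)$ is always attainable in $\mathbb R^n$; see [8] for further proofs and extensions. That fraction is optimal when both $A$ and $y$ are chosen adversarially. In state estimation, however, $A$ is fixed by the design of the system, and only $y$ is out of our control. We know of no earlier improvement for arbitrary $y$ that uses the geometry of $A$.

We first show that the worst-case depth of the MSoD estimate is exactly $T^*(A)$. For tall Gaussian matrices this is about $0.239m$ [9], [10]. Our main result determines the optimum. If the rows have evenly spread directions, then for every $y$ some point has depth about $m/3$, regardless of the dimension. No matrix with $n\ge2$ admits a larger asymptotic fraction. Finally, for Gaussian matrices we find a point of depth $(1/3-\varepsilon)m$ by solving linear programs similar to (2). The number of programs depends only on $\varepsilon$.

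## II. Preliminaries

We assume that $A$ has rank $n$. We write $\|\cdot\|$ for the Euclidean norm and $\theta(u,v)$ for the angle between two vectors. The symbols $\mathbb E$ and $\mathbb P$ denote averages and fractions over the rows; for example, $\mathbb E[s\,a]=\frac1m\sum_i s_ia_i$. The symbol $\mathbb E_G$ denotes expectation over a standard Gaussian $a\in\mathbb R^n$. We put $h_v(a)=\operatorname{sign}(a^Tv)$, with $\operatorname{sign}0=0$.

*Definition 2.1:* Given $y$ and $x$, let $r=y-Ax$. The ray from $x$ in direction $v\ne0$ *cuts* the hyperplanes indexed by
$$N(x,v)=\{i:\ a_i^Tv\ne0,\ \ r_i\,a_i^Tv\ge0\}.$$
The *depth* of $x$ and the *guaranteed depth* of $A$ are
$$\operatorname{depth}(x;y)=\min_{v\ne0}|N(x,v)|,\qquad D(A)=\min_y\max_x\operatorname{depth}(x;y).$$

A ray cuts no hyperplane exactly when it stays in one face of the arrangement. Thus $\operatorname{depth}(x;y)>T$ means that $x$ remains in a bounded face whichever $T$ measurements are discarded.

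Regression depth also counts the hyperplanes parallel to the ray. It is therefore at least our depth, and it is larger by at most $n-1$ if every $n$ rows are independent.

By [1, Lemma 2.1], $T^*(A)$ is the least size of a set $S$ such that
$$\|(Av)_S\|_1\ge\|(Av)_{S^c}\|_1\quad\text{for some }v\neq0. \tag{3}$$
This leads to the answer to our first question.

*Theorem 2.1:* The minimum of $\operatorname{depth}(\hat x;y)$, over all $y$ and all solutions $\hat x$ of (2), equals $T^*(A)$.

*Proof:* Let $S=N(\hat x,v)$. The one-sided derivative of the cost at $\hat x$ in direction $-v$ is $\|(Av)_S\|_1-\|(Av)_{S^c}\|_1$. It is nonnegative, so $|S|\ge T^*(A)$.

Conversely, let $S$ have size $T^*(A)$ and satisfy (3). Choose a unit vector $v$ maximizing $\|(Av)_S\|_1/\|Av\|_1$. Then there is $\kappa\in[0,1]$ with $\|(Au)_{S^c}\|_1\ge\kappa\|(Au)_S\|_1$ for all $u$, and with equality at $u=v$. Let $y$ equal $Av$ on $S$ and $0$ elsewhere. For every $w$,
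$$\|y-A(v+w)\|_1\ge\|(Aw)_S\|_1+\kappa\|(A(v+w))_S\|_1\ge\kappa\|(Av)_S\|_1=\|y-Av\|_1 .$$
So $v$ solves (2). For $i\notin S$ we have $r_ia_i^Tv=-(a_i^Tv)^2$, and hence $N(v,v)\subseteq S$. ∎

## III. Proof of the One-Third Bound

If the direction of $a$ is uniformly distributed, the expected value of $h_uh_v$ is $1-2\theta(u,v)/\pi$. We measure how far the rows of $A$ are from this behavior.

*Definition 3.1:* The *angular discrepancy* of $A$ is
$$\Delta=\Delta(A)=\sup_{u,v\ne0}\Big|\,\mathbb E[h_uh_v]-1+\tfrac2\pi\theta(u,v)\Big|.$$

We can now answer the second question.

*Theorem 3.1:* For every $A$ with $n\ge2$,
$$\Big(\frac13-2\Delta(A)\Big)m\ \le\ D(A)\ \le\ \frac{m+n+1}{3}. \tag{4}$$

Two observations precede the proof. First, $D(A)$ is unchanged by an invertible change of state coordinates and by multiplying rows by nonzero scalars. We may therefore evaluate $\Delta$ in any coordinates.

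Second, $\Delta$ is small for random directions. Boolean combinations of four halfspaces in $\mathbb R^n$ form a class of VC dimension $O(n)$. Apply the VC bound [11, §8.3] and the bounded differences inequality to i.i.d. rows. With probability at least $1-e^{-t}$, the frequency of every set in this class is within
$$C\sqrt{(n+t)/m} \tag{5}$$
of its probability, where $C$ denotes an absolute constant. Since $h_uh_v$ is a difference of indicators of two such sets, Theorem 3.1 has the following consequence.

*Corollary 3.2:* Let $n\ge2$ and $a_i=\lambda_iMu_i$. Here $M$ is invertible, the $\lambda_i$ are nonzero, and the $u_i$ are independent and uniform on the sphere. With probability at least $1-e^{-t}$,
$$\big|D(A)/m-\tfrac13\big|\le C\sqrt{(n+t)/m}.$$

This covers every nondegenerate centered Gaussian design. The vector $y$ may be chosen with full knowledge of $A$.

For the lower bound in (4), we show that the directions in which a point is shallow cannot surround the origin. A fixed point argument then gives a point with no shallow direction.

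Call $s\in[-1,1]^m$ a *sign vector of $x$* if $s_i=\operatorname{sign}(a_i^Tx-y_i)$ whenever $a_i^Tx\ne y_i$. Taking $u=v$ in Definition 3.1 gives $\mathbb P(a^Tv=0)\le\Delta$. Every row outside $N(x,v)$ with $a_i^Tv\neq0$ has $s_ih_v(a_i)=1$. Hence
$$\mathbb E[s\,h_v]\ge1-\Delta-2|N(x,v)|/m. \tag{6}$$

*Lemma 3.3:* Let $s\in[-1,1]^m$, and let $v_1,\dots,v_l$ be unit vectors whose convex hull contains $0$. Then $\mathbb E[s\,h_{v_j}]\le\frac13+\frac32\Delta$ for some $j$.

*Proof:* Suppose that all these numbers exceed $c=\frac13+\frac32\Delta$. For $\sigma,\sigma'\in[-1,1]$ we have $|\sigma+\sigma'|\le1+\sigma\sigma'$. Therefore
$$2c<\mathbb E[s(h_{v_j}+h_{v_k})]\le1+\mathbb E[h_{v_j}h_{v_k}]\le2-\tfrac2\pi\theta(v_j,v_k)+\Delta .$$
It follows that all angles $\theta(v_j,v_k)$ are less than $2\pi/3$.

The derivative of $(1-\cos\theta)/\theta$ has the sign of $\theta-\tan(\theta/2)$. The latter function is concave, zero at $0$ and positive at $2\pi/3$. So on $(0,2\pi/3]$ the ratio $(1-\cos\theta)/\theta$ is at most its final value $9/(4\pi)$. Equivalently,
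$$1-\tfrac2\pi\theta\le\tfrac19+\tfrac89\cos\theta\qquad(0\le\theta\le2\pi/3). \tag{7}$$

Write $0=\sum_jp_jv_j$ as a convex combination, and put $f=\sum_jp_jh_{v_j}$. By Cauchy–Schwarz and (7),
$$c^2<(\mathbb E[sf])^2\le\mathbb E f^2\le\Delta+\tfrac19+\tfrac89\Big\|\sum_jp_jv_j\Big\|^2=\tfrac19+\Delta .$$
This contradicts $c^2\ge\frac19+\Delta$. ∎

*Remark 3.1:* The comparison of an angle with its cosine is the device of Goemans and Williamson [12]. Their inequality, valid for all angles, has $0.878\ldots$ in place of $8/9$. Excluding the angles above $2\pi/3$ first is what makes the constant sharp. Brouwer's theorem, used next, also underlies the proof in [6].

*Lemma 3.4:* For every $y$, some $x$ has depth at least $(\frac13-2\Delta)m$.

*Proof:* We may assume $\Delta<1/6$. Put $s(x)=\operatorname{sign}(Ax-y)$. Call a unit vector $v$ *shallow at $x$* if $\mathbb E[s(x)h_v]>\frac13+\frac32\Delta$.

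There is a radius $\Lambda$ such that $x/\Lambda$ is shallow at $x$ whenever $\|x\|=\Lambda$. Indeed, any sequence tending to infinity has a subsequence with $x/\|x\|\to u$. Along it, every row with $a_i^Tu\neq0$ eventually has $s_i(x)h_x(a_i)=1$. Then $\mathbb E[s(x)h_x]\ge1-2\Delta>\frac13+\frac32\Delta$.

Suppose that every $x$ has a unit direction $v_x$ with $|N(x,v_x)|<(\frac13-2\Delta)m$. For $x'$ near $x$ we have $N(x',v_x)\subseteq N(x,v_x)$. By (6), $v_x$ is shallow throughout a neighborhood of $x$. A finite partition of unity on the ball $\|x\|\le\Lambda$ now gives a continuous map $F$ such that each $F(x)$ is a convex combination of vectors shallow at $x$.

By Lemma 3.3, $F$ has no zero. By Brouwer's theorem, the map $x\mapsto-\Lambda F(x)/\|F(x)\|$ has a fixed point. At this point $\|x\|=\Lambda$ and
$$F(x)+\|F(x)\|\,x/\Lambda=0 .$$
So $0$ is a convex combination of vectors shallow at $x$, which contradicts Lemma 3.3. ∎

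*Lemma 3.5:* If $n\ge2$, there is a $y$ for which every point has depth at most $(m+n+1)/3$.

*Proof:* After negating and reordering rows, the first two coordinates of $a_i$ are $\ell_i(\cos\varphi_i,\sin\varphi_i)$, with $\ell_i\ge0$ and $0\le\varphi_1\le\dots\le\varphi_m<\pi$. Put $k=\lceil(2m-n)/3\rceil$ and
$$v'=(0,-1,0,\dots,0)^T,\qquad v''=(\sin\varphi_k,-\cos\varphi_k,0,\dots,0)^T .$$
Then $a_i^Tv'\le0$ for all $i$. Also, $a_i^Tv''\ge0$ for $i\le k$ and $a_i^Tv''\le0$ for $i>k$.

Choose a generic $b\in\mathbb R^k$, so that no point satisfies more than $n$ of the equations $a_i^Tx=b_i$. For a small $\delta>0$, set $y_i=\delta b_i$ for $i\le k$ and $y_i=1$ for $i>k$. Let $\rho=1/\max_i\|a_i\|$.

If $\|x\|<\rho$, then $r_i>0$ for $i>k$, so these indices belong to neither $N(x,v')$ nor $N(x,v'')$. An index $i\le k$ can belong to both sets only if $r_i=0$. Hence the depth of $x$ is at most $(k+n)/2\le(m+n+1)/3$.

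If $\delta$ is small enough, every $x$ with $\|x\|\ge\rho$ has depth at most $m-k\le(m+n)/3$. Otherwise, take a sequence of counterexamples with $\delta\to0$ and $x/\|x\|\to u$. Eventually $r_ia_i^Tu<0$ for each $i\le k$ with $a_i^Tu\ne0$. Then $|N(x,u)|\le m-k$, a contradiction. ∎

Lemmas 3.4 and 3.5 establish Theorem 3.1.

## IV. Computing a Deep Estimate

Lemma 3.4 gives no efficient way to find its point, and searching the whole arrangement takes time $O(m^n)$ [6]. For Gaussian matrices, a search in bounded dimension suffices. We count exact operations on real numbers. We call $y$ *generic* if no $n+1$ hyperplanes share a point.

*Theorem 4.1:* For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and an algorithm with the following property. Let $n\ge2$ and $m\ge n^{C_\varepsilon}$, and let $A$ have independent standard Gaussian entries. With probability at least $1-m^{-1/2}$, for all generic $y$ simultaneously, the algorithm returns a vertex of the arrangement of depth at least $(\frac13-\varepsilon)m$. It uses at most $C_\varepsilon$ linear programs of the size of (2), at most $C_\varepsilon$ eigendecompositions of order $n$, and $C_\varepsilon m^{O(1)}$ further operations.

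*Remark 4.1:* A nongeneric $y$ can be perturbed so slightly that, at each vertex $A_J^{-1}y_J$, all nonzero residuals keep their signs. If the algorithm returns the vertex indexed by $J$, then the vertex indexed by $J$ for the original $y$ is at least as deep.

We first isolate the deterministic property of $A$ that is used.

*Definition 4.1:* A *ridge function* is a function $\phi(a^Tu)$ with $\phi:\mathbb R\to[-1,1]$ monotone. The matrix $A$ is *$\tau$-normal* if $\mathbb E(a^Tu)^2\le2\|u\|^2$ for all $u$, and $|\mathbb Ef-\mathbb E_Gf|\le\tau$ for every product $f$ of at most four ridge functions.

For the rest of this section, $y$ is generic, $\eta=\varepsilon/2$, and $A$ is $\tau$-normal with $\tau$ sufficiently small in terms of $\eta$. In particular $\Delta\le\tau$.

The indicator of a slab is half the difference of two ridge functions. So for unit $u$,
$$\mathbb P(|a^Tu-b|\le t)\le t+\tau. \tag{8}$$
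Any $n$ rows lie in an affine hyperplane, so (8) gives $n/m\le\tau$. Truncating $|a^Tu|$ at $\tau^{-1/2}$ shows that $\mathbb E|a^Tu|$ is within $3\sqrt\tau$ of $\sqrt{2/\pi}$. Thus $0.79<\mathbb E|a^Tu|<0.8$.

As in the construction of regression quantiles [13], we add a linear term to the cost. For $\|\chi\|\le0.79$, consider the linear program
$$\min_x\ \mathbb E|a^Tx-y|-\chi^Tx. \tag{9}$$
Its cost is coercive. Solving it and its dual gives an optimal vertex $x_\chi$ and a sign vector $s_\chi$ of $x_\chi$ with $\mathbb E[s_\chi a]=\chi$.

*Proposition 4.2:* Let $s,s'\in[-1,1]^m$, and let $u$ be a unit vector with $(s_i-s_i')a_i^Tu\ge0$ for all $i$. Then
$$\mathbb E|s-s'|\le3\big(\mathbb E[(s-s')a^Tu]\big)^{1/2}+2\tau. \tag{10}$$
Moreover, $\mathbb E|s_\chi-s_{\chi'}|\le3\|\chi-\chi'\|^{1/2}+2\tau$.

*Proof:* Split the rows according to whether $|a^Tu|\le t$. By (8),
$$\mathbb E|s-s'|\le2(t+\tau)+\mathbb E[(s-s')a^Tu]/t .$$
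Optimizing over $t>0$ gives (10). If $x_\chi\ne x_{\chi'}$, apply (10) with $u$ along $x_\chi-x_{\chi'}$. If the two points coincide, their sign vectors differ in at most $n\le\tau m$ rows. ∎

For a subspace $W$, let $P_W$ be the orthogonal projection onto $W$, and let $R_W=2P_W-I$ be the reflection in $W$. Let $\mathcal N_W$ be a finite subset of the ball $\{\chi\in W:\|\chi\|\le0.79\}$ such that each point of the ball is at distance less than $(\eta/6)^2$ from it. Its size can be bounded in terms of $\eta$ and $\dim W$.

---

**Algorithm 1** Computing a deep estimate

**Input:** $A$, $y$, $\eta$. Start with $W=\{0\}$.

1. For each $\chi\in\mathcal N_W$, solve (9) and find a unit vector $v_\chi$ with $\mathbb E[s_\chi h_{v_\chi}]\ge\max_{v\ne0}\mathbb E[s_\chi h_v]-\eta$.
2. If $\mathbb E[s_\chi h_{v_\chi}]\le\frac13+2\eta$ for some $\chi$, **output** $x_\chi$ and stop.
3. Otherwise, select $\chi\in\mathcal N_W$ with $\mathbb E[s_\chi(h_{v_\chi}-h_{R_Wv_\chi})]>\eta$.
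4. Replace $W$ by $W+\operatorname{span}\{x_\chi,v_\chi\}$ and return to step 1.

---

By (6), any output has depth at least $(\frac13-\frac{3\eta+\tau}2)m\ge(\frac13-\varepsilon)m$. We must show that step 3 is possible, that the number of rounds is bounded, and that step 1 is efficient.

*Lemma 4.3:* If the algorithm does not stop at step 2, the selection in step 3 is possible.

*Proof:* Otherwise, for every $\chi'\in\mathcal N_W$, both $v=v_{\chi'}$ and $v=R_Wv_{\chi'}$ satisfy $\mathbb E[s_{\chi'}h_v]>\frac13+\eta$. By Proposition 4.2, both satisfy
$$\mathbb E[s_\chi h_v]>\tfrac13+\tfrac32\tau \tag{11}$$
whenever $\|\chi-\chi'\|<(\eta/6)^2$. Their midpoint lies in $W$. A partition of unity therefore gives a continuous map $F$ from the ball into $W$, with each $F(\chi)$ a convex combination of unit vectors satisfying (11).

On the boundary of the ball, $u=\chi/\|\chi\|$ also satisfies (11). Indeed, $(h_u-s_\chi)a^Tu$ is nonnegative and has mean less than $0.01$, so (10) gives $\mathbb E[s_\chi h_u]\ge0.7-3\tau$.

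As in Lemma 3.4, either $F$ has a zero, or $F(\chi)$ is a negative multiple of $\chi$ at a boundary point. Both cases contradict Lemma 3.3. ∎

*Lemma 4.4:* The number of rounds is bounded in terms of $\eta$ alone.

*Proof:* Let $W_k$ be the subspace in round $k$, with projection $P_k$ and reflection $R_k$. Let $x_k,s_k,v_k$ correspond to the selected $\chi$, and put $g_k=h_{v_k}-h_{R_kv_k}$. The subspaces increase, and
$$x_k,v_k\in W_{k+1},\qquad\mathbb E[s_ka]\in W_k,\qquad\mathbb E[s_kg_k]>\eta. \tag{12}$$
These properties pass to subsequences, with $\mathbb R^n$ taken as the subspace after the last one.

Let $\alpha$ be the reciprocal of a large integer. Put $B=\alpha^{-9}$ and $L=\alpha^{-13}$, and assume $\tau\le\alpha^{13}$. Below, $o(1)$ denotes a bound that depends only on $\alpha$ and tends to zero with it, and $\operatorname{av}$ denotes the average over $k=1,\dots,L$. We show that if the number of rounds exceeds a function of $\alpha$, then $\eta\le o(1)$. Fixing $\alpha$ small in terms of $\eta$ then proves the lemma.

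*Step 1: a common center.* We find a subsequence of length $L$, a point $c$, a number $\delta\in[\alpha^4/4,\alpha]$, vectors $\xi_k\in W_{k+1}$ and radii $\rho_k>0$ such that
$$\|\xi_k\|\le\rho_k,\qquad\|x_k-c-\xi_k\|\le\delta^2\rho_k,\qquad\operatorname{av}\mathbb P(E_k)=o(1). \tag{13}$$
Here $E_k$ is the set of rows with $|a_i^Tx_k-y_i|\le2\delta\rho_k$.

By Ramsey's theorem, a sufficiently long run contains $2L$ rounds, renumbered $1,\dots,2L$, of one of three kinds.

(a) The points $x_k$ coincide. Let $c$ be this point, $\xi_k=0$ and $\delta=\alpha$. For small enough $\rho_k$, genericity gives $\mathbb P(E_k)\le n/m\le\tau$. Keep any $L$ rounds.

(b) The points are distinct, and $\|x_j-x_k\|>\alpha^2\|x_i-x_j\|$ for all $i<j<k$. Let $c=x_1$ and keep $L$ later rounds. Put $\xi_k=x_k-c$, $\rho_k=\|\xi_k\|$ and $\delta=\alpha^4/4$. For kept $j<k$ we have $\rho_j<\alpha^{-2}\|x_j-x_k\|$. The triangle inequality then gives $\rho_k\le2\alpha^{-2}\|x_j-x_k\|$.

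(c) The points are distinct, and $\|x_j-x_k\|\le\alpha^2\|x_i-x_j\|$ for all $i<j<k$. Let $c=x_{2L}$ and keep the odd rounds. Put $\xi_k=x_k-x_{k+1}$, $\rho_k=\|\xi_k\|$ and $\delta=\alpha$. Then $\xi_k$ lies in the next kept subspace, and $\|x_{k+1}-c\|\le\delta^2\rho_k$. For kept $j<k$ we have $\rho_k\le\rho_j$ and $\|x_j-x_k\|\ge(1-\alpha^2)\rho_j$.

Renumber the kept rounds $1,\dots,L$. In cases (b) and (c), $\|x_j-x_k\|\ge\sqrt\delta\max(\rho_j,\rho_k)$ for $j\neq k$. On $E_j\cap E_k$ we have $|a^T(x_j-x_k)|\le4\delta\max(\rho_j,\rho_k)$. So (8) gives $\mathbb P(E_j\cap E_k)\le4\sqrt\delta+\tau$, and
$$(\operatorname{av}\mathbb P(E_k))^2\le\mathbb E(\operatorname{av}\mathbf 1_{E_k})^2\le1/L+4\sqrt\delta+\tau .$$
This proves (13).

*Step 2: rounding the measurements.* Sort the rows by $r_i=y_i-a_i^Tc$. Divide them into $B$ consecutive groups, each of size at most $2m/B$; this is possible because $m\ge1/\tau\ge B$. Let $I_b$ be the interval spanned by the residuals in group $b$. Choose $t_b\in I_b$, and set $\tilde r_i=t_b$ on that group. Define
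$$\tilde s_k=\operatorname{sign}(a^T\xi_k-\tilde r).$$

For a given $k$, exclude the following rows:

- those in $E_k$;
- those with $|a^T(x_k-c-\xi_k)|>\delta\rho_k$ or $|a^T\xi_k|>\rho_k/\delta$;
- those whose interval $I_b$ is longer than $\delta\rho_k$ and meets $J_k=[-2\rho_k/\delta,\,2\rho_k/\delta]$.

By Chebyshev's inequality, the second class is a fraction at most $4\delta^2$ of the rows. The intervals have disjoint interiors, so the third class consists of at most $4\delta^{-2}+2$ groups. It is thus a fraction $O(\alpha)$.

On each remaining row, $\tilde s_k=s_k$. If its interval is short, then $a^T\xi_k-\tilde r$ differs from $a^Tx_k-y$ by at most $2\delta\rho_k$, which cannot change the sign outside $E_k$. If its interval misses $J_k$, both signs equal $-\operatorname{sign}r$. Hence
$$\operatorname{av}\mathbb E|s_k-\tilde s_k|=o(1). \tag{14}$$

*Step 3: orthogonality.* Put $\bar s_k=\operatorname{sign}(a^TP_k\xi_k-\tilde r)$. Take any $u_k\in W_{k+1}$ and any monotone $\phi:\mathbb R\to[-1,1]$, and let
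$$\psi_k=\phi(a^Tu_k)-\phi(a^TR_ku_k),\qquad f_{k,b}=\operatorname{sign}(a^TP_k\xi_k-t_b)\,\psi_k .$$
The reflection $a\mapsto R_ka$ negates $f_{k,b}$ and preserves $f_{j,b}$ for $j<k$. So $\mathbb E_G[f_{j,b}f_{k,b}]=0$, and $\tau$-normality gives $|\mathbb E[f_{j,b}f_{k,b}]|\le4\tau$. Therefore $\mathbb E(\operatorname{av}f_{k,b})^2\le4/L+4\tau$. Applying Cauchy–Schwarz on each group,
$$|\operatorname{av}\mathbb E[\bar s_k\psi_k]|\le B\sqrt{2/B}\,\sqrt{4/L+4\tau}\le4\alpha^2. \tag{15}$$

*Step 4: optimality.* Let $q_k$ be the unit vector along $\xi_k-P_k\xi_k$, or $0$ if that vector vanishes. Apply (15) with $u_k=q_k$, and with $\phi(t)$ equal to $\alpha t$ clipped to $[-1,1]$. Then $\psi_k=2\phi(a^Tq_k)$. Since $|t-\phi(t)/\alpha|\le\alpha t^2$, we obtain
$$|\operatorname{av}\mathbb E[\bar s_k\,a^Tq_k]|\le4\alpha .$$
Also $\mathbb E[s_k\,a^Tq_k]=0$ by (12), because $q_k\perp W_k$. Together with (14) and Cauchy–Schwarz, these give
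$$\operatorname{av}\mathbb E[(\tilde s_k-\bar s_k)a^Tq_k]=o(1).$$
The quantity in brackets is nonnegative on every row, and $\tilde s_k=\bar s_k$ when $q_k=0$. By (10) and concavity of the square root, $\operatorname{av}\mathbb E|\tilde s_k-\bar s_k|=o(1)$. With (14), this gives $\operatorname{av}\mathbb E|s_k-\bar s_k|=o(1)$.

Finally, apply (15) with $\psi_k=g_k$:
$$\eta<\operatorname{av}\mathbb E[s_kg_k]\le4\alpha^2+2\operatorname{av}\mathbb E|s_k-\bar s_k|=o(1).\qquad∎$$

For step 1 of the algorithm we use the dimension reduction of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [14]. We include the argument because our signs depend on the entire matrix.

*Proposition 4.5:* There is a degree $d\geq1$, depending only on $\eta$, with the following property. Suppose that
$$\mathbb Ef^2\le2\,\mathbb E_Gf^2\quad\text{for all polynomials }f\text{ of degree at most }d. \tag{16}$$
Then, for any $s\in[-1,1]^m$, the quantity $\mathbb E[s\,h_v]$ can be maximized over unit $v$ to within $\eta$. This takes one eigendecomposition and $O_\eta((mn^d)^{O(1)})$ operations.

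*Proof:* Let $\kappa=\eta/8$. Let $p$ be a truncation of the Hermite expansion of the sign function with Gaussian $L^2$ error at most $\kappa$, and let $d$ be its degree. For unit $v$ put $p_v(a)=p(a^Tv)$, so that $\mathbb E_Gp_v^2\le1$.

The distribution function of $a^Tv$ over the rows is within $\tau$ of the normal one, and $\mathbb E(h_v-p_v)^2\le6$ by (16). By uniform integrability, $\mathbb E|h_v-p_v|\le2\kappa$ once $\tau$ is small in terms of $\kappa$.

Using the Hermite basis, compute the polynomial $Q$ of degree at most $d$ such that $\mathbb E_G[Qf]=\mathbb E[sf]$ for all $f$ of degree at most $d$. Taking $f=Q$ and using (16) gives $\mathbb E_GQ^2\le2$. Hence the matrix $\mathbb E_G[\nabla Q\nabla Q^T]$ has trace at most $2d$. Its eigenvectors with eigenvalues at least $\kappa^2$ span a space $U$ of dimension at most $2d/\kappa^2$.

Fix a unit vector $w_0\perp U$; if $U=\mathbb R^n$, put $w_0=0$ and skip this paragraph. Write $v=P_Uv+\lambda w$, with $w\perp U$ a unit vector. By the Gaussian Poincaré inequality, averaging $Q$ over the coordinate $a^Tw$ changes it by at most $\kappa$ in $L^2$. This averaging is self-adjoint, and it turns $p_v$ into a function that does not depend on the choice of $w$. So replacing $w$ by $w_0$ changes $\mathbb E_G[Qp_v]$ by at most $2\kappa$, and changes $\mathbb E[s\,h_v]$ by at most $6\kappa$.

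Finally, $\mathbb E|h_v-h_{v'}|\le1-\mathbb E[h_vh_{v'}]\le2\kappa$ when $\theta(v,v')\le\kappa$. It therefore suffices to search an angular $\kappa$-net of the unit sphere of $U+\operatorname{span}\{w_0\}$. The size of this net is bounded in terms of $\eta$. ∎

*Proof of Theorem 4.1:* A ridge function is an average of $\pm1$-valued halfspace indicators. So by (5), the product condition in Definition 4.1 fails with probability at most $e^{-c\tau^2m}$ once $m/n$ is large in terms of $\tau$, where $c>0$ is absolute.

There are at most $(n+1)^d$ orthonormal Hermite polynomials of degree at most $d$. By hypercontractivity, each has fourth moment at most $9^d$. By Markov's inequality, their empirical Gram matrix is within Frobenius distance $1$ of the identity, except with probability $9^d(n+1)^{2d}/m$. This gives (16), which includes the second moment condition in Definition 4.1.

For $C_\varepsilon$ large, the two failure probabilities sum to at most $m^{-1/2}$. Each round increases $\dim W$ by at most two. Lemma 4.4 therefore bounds the total number of net points in terms of $\varepsilon$, and Proposition 4.5 bounds the work at each. ∎

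## V. Comparison to Other Estimators

### A. Minimum Sum of Distances

For Gaussian $A$ with $m/n\to\infty$, the ratio $T^*(A)/m$ converges in probability to $2(1-\Phi(\sqrt{2\ln2}))=0.239\ldots$, where $\Phi$ is the normal distribution function [9], [10]. The asymptotic depth guarantees for arbitrary $y$ are then as follows.

| Estimate | Guaranteed fraction |
|---|---|
| Deepest point, general bound [6], [7] | at least $1/(n+1)$ |
| MSoD (Theorem 2.1) | exactly $0.239\ldots$ |
| Deepest point (Corollary 3.2) | exactly $1/3$ |

A single linear program thus exceeds the general bound for every $n\ge4$, but it does not reach the optimum.

### B. Deepest Regression Under a Model

The fraction $1/3$ is also the limiting breakdown value of the deepest fit when the conditional median of the measurements is linear [15]. There the model supplies a point of depth about $m/2$, and contamination erodes it. Theorem 3.1 assumes no relation between $y$ and $A$.

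The same fraction is known to bound $T^*(A)/m$ asymptotically, by the theorem of McMullen and Shephard on centrally symmetric polytopes [16]. Since $T^*(A)\le D(A)$, Lemma 3.5 extends this limit from the MSoD estimator to the guaranteed depth of any estimator. It does not limit breakdown points in general, which can approach $m/2$.

## VI. Application: Error Bounds from Depth

Depth alone implies robustness and stability in the sense of [1]. Suppose that (1) holds with at most $T$ gross errors. Let $x\ne x_0$ have depth at least $T+\gamma m$, where $\gamma>0$, and put $v=x-x_0$.

At least $\gamma m$ indices in $N(x,v)$ are uncorrupted. Each has $(z_i-a_i^Tv)a_i^Tv\ge0$, and therefore
$$0<|a_i^T(x-x_0)|\le|z_i| .$$
Suppose also that $A$ is $\tau$-normal with $\tau\le\gamma/4$. By (8), at least $\gamma m/2$ of these indices have $|a_i^Tv|>\gamma\|v\|/4$. Hence
$$\|x-x_0\|\le\frac4\gamma\,|z|_{(\lceil\gamma m/2\rceil)}\le\frac{6}{\gamma^{3/2}}\cdot\frac{\|z\|}{\sqrt m},$$
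where $|z|_{(j)}$ is the $j$th largest of the numbers $|z_i|$.

The bound holds simultaneously for every way of writing $y$ in the form (1) with at most $T$ gross errors. The estimator needs to know neither $T$ nor the noise level.

## VII. Conclusion

The breakdown point of the MSoD estimator measures exactly how central its estimate must be among the measurement hyperplanes. When the measurement directions are evenly spread, the best possible guarantee is one third of the hyperplanes on every side, in every dimension $n\geq2$.

Several questions remain. Our bound on $C_\varepsilon$ comes from Ramsey's theorem and is far too large for practical use. We do not know whether depth close to $m/3$ can be reached efficiently with only $O_\varepsilon(n)$ measurements. We also do not know whether rescaling the rows, as suggested in [1], can always bring $T^*(A)$ within a constant factor of $D(A)$.
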